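# The Price of Bet-Proof Inference in Change-Point Models with an Unknown Error Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casini and Perron showed that Generalized Laplace (GL) confidence sets for a break date are bet-proof under Gaussian errors. We determine how far this property can be extended. The model has i.i.d. errors and one interior mean shift of size $\delta_T\to0$, with $T\delta_T^2\to\infty$. The opposing bettor knows $\delta_T$ and the error law. Under every fixed non-Gaussian law with unit variance, GL sets with a fixed prior and smoothing constant lose asymptotically at every break date. We then let the error density range over a class around the normal, with bounded Fisher information and a bounded moment of order $r>2$. Sets that lie within $O_{\mathbb P}(\delta_T^{-2})$ of the break and are asymptotically bet-proof, both uniformly over the class, exist if and only if $T\delta_T^{3+2/r}\to\infty$. When $T\delta_T^{3+2/r}\to0$, we find the cost of holding the bettor's date-averaged gain below $\varepsilon$ at level $1-\alpha$. The least worst-case expected size of a possibly randomized set is $(4(1-\alpha)+o(1))\,\delta_T^{-2}\log(1/\varepsilon)$, as $T\to\infty$ and then $\varepsilon\to0$.

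**Keywords:** Bet-Proof, Break Date, Change-point, Fisher Information, Generalized Laplace Inference, Minimax Lower Bound.

## 1 Introduction

For a shift in mean under shrinkage asymptotics, we study when a short confidence set for the break date can be bet-proof if the error law is unknown. A set is bet-proof if no inspector, having seen the data, can bet against it at the nominal odds and profit whatever the true date. Casini and Perron (2022), henceforth CP, build Highest Quasi-Posterior Density (HQPD) sets from an exponential transformation of the least-squares criterion. Their method requires no likelihood, and bet-proofness is its main theoretical advantage over the sets of Bai (1997), Elliott and Müller (2007) and Eo and Morley (2015). They prove the property for Gaussian errors (their Proposition 6.1) and regard this restriction as inessential.

We first show that the restriction is essential: bet-proofness of the GL sets characterizes the normal law. One may hope to repair this by estimating the error density. Our main result is that no repair exists for small breaks, even if the density is known to be very close to normal. Suppose the Fisher information and the $r$-th moment are bounded. Then uniformly bet-proof sets that locate the break at the usual rate exist exactly when $\delta_T$ is of larger order than $T^{-r/(3r+2)}$. The assumptions of CP allow $\delta_T=T^{-\gamma}$ for every $\gamma\in(0,1/2)$. The range $\gamma\ge1/3$ lies on the wrong side of the threshold for every $r$.

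The failure is severe. At every true date, with probability bounded away from zero, the inspector can rule out all the dates in the reported set, and she is wrong with vanishing probability. Strictly below the threshold we also find the sharp price of approximate bet-proofness. To first order, the cheapest way to hold her average gain below $\varepsilon$ is to compute a least-squares set of level $1-\varepsilon$ and discard a random fraction of about $\alpha$ of it.

The betting framework is due to Buehler (1959), and its link with credible sets to Pierce (1973) and Robinson (1977). Müller and Norets (2016) measured the inspector's winnings and constructed bet-proof sets in parametric nonstandard problems. Cobb (1978) and Siegmund (1988) studied conditional inference and the size of confidence sets in parametric change-point models. For unknown distributions, Ritov (1990) constructed an estimator that is efficient along any regular one-dimensional family. Verzelen et al. (2023) obtained intervals of length of order $\delta_T^{-2}\log(1/\alpha)$ under sub-Gaussian errors. Hore and Ramdas (2026a,b) obtained distribution-free sets, which are rate-optimal when the likelihood ratio is known. The coverage guarantees in these last papers are unconditional. We know of no earlier lower bound on the size of bet-proof sets over a nonparametric class.

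Two earlier ideas lie behind our arguments. First, adaptation to an unknown density need not be uniform [Klaassen (1981), Ritov and Bickel (1990)]. Second, densities with random fine structure, including randomly deleted cells, give hard location problems [Compton and Valiant (2025)]. Those results concern the precision of estimates. In our class, least squares locates the break at the rate $\delta_T^{-2}$ on both sides of the threshold, so one might expect a constant enlargement of the set to suffice. We show that no constant does.

Section 2 describes the model. Section 3 treats the GL sets, Section 4 gives the lower bounds for arbitrary sets, and Section 5 shows that the threshold is sharp. Section 6 concludes. The proofs are in the Mathematical Appendix.

## 2 The Model and the Assumptions

We observe $y=(y_1,\dots,y_T)$, where
$$y_t=\delta_T\mathbf 1\{t>\tau\}+e_t \tag{2.1}$$
and the $e_t$ are i.i.d. with law $F$. The intercept is absorbed in $F$. We often write $\delta$ for $\delta_T$. The level $1-\alpha\in(0,1)$ is fixed.

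**Assumption 2.1.** The date $\tau$ lies in $\Gamma=\mathbb Z\cap[\lambda_*T,(1-\lambda_*)T]$ for a known $\lambda_*\in(0,1/2)$. Moreover $\delta_T>0$, $\delta_T\to0$ and $T\delta_T^2\to\infty$.

Let $\mathbb P_{F,\tau}$ be the law of $y$. Let $\overline{\mathbb P}_F$ be the joint law of $(\tau,y)$ when $\tau$ is uniform on $\Gamma$, and let $\Pi_F$ be the resulting posterior of $\tau$.

A confidence set is a function $c(s,y)\in[0,1]$, the probability that $s\in\Gamma$ is included. A non-randomized set is denoted by $\mathbf C$. The normalized length is
$$L_F(c)=\delta^2\,\overline{\mathbb E}_F\sum_{s\in\Gamma}c(s,y).$$
The inspector objects with probability $b(y)$. An objection earns $1$ if $\tau$ is excluded and costs $\alpha/(1-\alpha)$ otherwise. Her expected gain is therefore
$$G_{F,\tau}(c,b)=(1-\alpha)^{-1}\mathbb E_{F,\tau}\big[(1-\alpha-c(\tau,y))\,b(y)\big].$$
Her *guaranteed gain* is $\underline G_F(c)=\sup_b\min_{\tau}G_{F,\tau}(c,b)$. Her *average gain* is
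$$\overline G_F(c)=\sup_b\frac1{|\Gamma|}\sum_\tau G_{F,\tau}(c,b)=\frac1{1-\alpha}\,\overline{\mathbb E}_F\Big(1-\alpha-\sum_sc(s,y)\Pi_F(s)\Big)_+ . \tag{2.2}$$
Clearly $0\le\underline G_F\le\overline G_F$. Bet-proofness in the sense of CP means $\underline G_F=0$, and their proof works by bounding an average gain.

The inspector's strategy may depend on $F$ and $\delta$, as in CP. Thus we ask one procedure to be bet-proof under whichever law is true. A bet required to win under all laws at once would already be ruled out by bet-proofness at the normal.

**Assumption 2.2.** The law $F$ has a density in the class $\mathcal F$ of densities $f$ with $\sqrt f$ absolutely continuous and
$$\operatorname{Var}_f(e)\le1,\qquad I(f)=4\int\big((\sqrt f)'\big)^2\le J,\qquad \int|x|^rf(x)\,dx\le M.$$
Here $r>2$, $J>1$ and $M>m_r=\mathbb E|\mathscr N(0,1)|^r$ are fixed.

We have $\operatorname{Var}_f(e)I(f)\ge1$, with equality only for normal laws. Hence $J=1$ would give the setting of CP. Our results hold however close $J$ is to $1$.

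Adding one fixed date to any set makes $\underline G_F=0$, because the inspector cannot win at that date. A lower bound must exclude this device. We do so in two ways: by using $\overline G_F$, or by imposing the usual rate requirement.

**Definition 2.1.** Non-randomized sets $\mathbf C_T$ are *localized* if
$$\lim_{u\to\infty}\limsup_{T\to\infty}\sup_{f\in\mathcal F,\,\tau\in\Gamma}\mathbb P_{f,\tau}\big(\mathbf C_T\not\subset[\tau-u\delta^{-2},\tau+u\delta^{-2}]\big)=0 .$$

## 3 GL Inference under Non-Gaussian Errors

Let $\bar y_s$ and $\bar y_s^*$ be the sample means up to and after date $s$. The least-squares criterion is $Q_T(s)=T^{-1}s(T-s)(\bar y^*_s-\bar y_s)^2$. Fix $\kappa>0$ and a continuous positive prior $\pi$ on $[\lambda_*,1-\lambda_*]$. The Quasi-posterior on $\Gamma$ is
$$p_T(s)\propto\exp(\kappa Q_T(s))\,\pi(s/T).$$
Its HQPD set is $\mathbf C_T^{\rm GL}=\{s:p_T(s)\ge x\}$, where $x$ is the largest number for which this set has mass at least $1-\alpha$.

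**Theorem 3.1.** *Let Assumption 2.1 hold and let $F$ be a fixed law with unit variance.*

*(i) If $F$ is not normal, then $\liminf_T\underline G_F(\mathbf C_T^{\rm GL})>0$ for every $\kappa$ and $\pi$.*

*(ii) If $F$ is normal and $\kappa=1/2$, then $\overline G_F(\mathbf C^{\rm GL}_T)\to0$.*

Part (ii) is the result of CP in our notation. Part (i) does not require a density. The failure of Stein's (1972) identity yields a transformation of the data that responds to the shift but is uncorrelated with the errors. Its partial sums give the inspector a second, asymptotically independent measurement of the break date. The theorem does not cover data-dependent priors, whereas the results of the next section do.

## 4 Lower Bounds for Arbitrary Confidence Sets

The sets in the lower bounds below may depend on $\delta_T$ and on $\mathcal F$. No coverage requirement is imposed on them.

### 4.1 The Impossibility Result

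**Condition 1.** $T\delta_T^{3+2/r}=O(1)$.

**Theorem 4.1.** *Let Assumptions 2.1–2.2 and Condition 1 hold.*

*(i) If $\sup_{f\in\mathcal F}\overline G_f(c_T)\to0$, then $\sup_{f\in\mathcal F}L_f(c_T)\to\infty$.*

*(ii) If the sets $\mathbf C_T$ are localized, there are $f_T\in\mathcal F$ and $\{0,1\}$-valued bets $b_T$ such that*
$$\liminf_{T}\min_{\tau\in\Gamma}\mathbb P_{f_T,\tau}(b_T=1,\ \tau\notin\mathbf C_T)>0,\qquad \max_{\tau\in\Gamma}\mathbb P_{f_T,\tau}(b_T=1,\ \tau\in\mathbf C_T)\to0 .$$
*In particular, $\liminf_T\underline G_{f_T}(\mathbf C_T)>0$.*

The exponent arises as follows. Contaminate a normal law with outliers of total probability of order $\delta^2$. The moment bound lets them spread over a range of order $\delta^{-2/r}$, which holds about $\delta^{-1-2/r}$ cells of width $\delta$. Deleting some cells costs only a bounded amount of Fisher information. To someone who knows which cells are missing, an outlier next to a missing cell reveals its regime. The statistician sees about $T\delta^2$ outliers. Under Condition 1 these are too few to identify the missing cells.

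### 4.2 The Price of Approximate Bet-Proofness

**Condition 2.** $T\delta_T^{3+2/r}\to0$.

**Theorem 4.2.** *Let Assumptions 2.1–2.2 and Condition 2 hold.*

*(i) For every $\zeta>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $\limsup_T\sup_{\mathcal F}\overline G_f(c_T)\le\varepsilon$, then*
$$\liminf_T\sup_{f\in\mathcal F}L_f(c_T)\ge(4-\zeta)(1-\alpha)\log(1/\varepsilon).$$

*(ii) For every $\varepsilon\in(0,\alpha)$ there are randomized sets $c_T$, which do not use $\delta_T$, with asymptotic coverage at least $1-\alpha$ uniformly in $(f,\tau)$, such that $\limsup_T\sup_{\mathcal F}\overline G_f(c_T)\le\varepsilon$ and*
$$\limsup_T\sup_{f\in\mathcal F}L_f(c_T)\le\frac{4(1-\alpha)}{1-\varepsilon}\big(\log(3/\varepsilon)+1\big).$$

By contrast, if $f$ is known, the highest posterior density set has $\overline G_f=0$ and bounded normalized length (see Section A.5).

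The sets in (ii) are built as follows. Let $m=\lfloor\lambda_*T/2\rfloor$. Let $\hat\mu_0$ and $\hat\mu_1$ be the means of the first and last $m$ observations, and put $\hat\delta=\hat\mu_1-\hat\mu_0$. Define
$$\widehat X(s)=-\hat\delta\sum_{t=m+1}^s\Big(y_t-\frac{\hat\mu_0+\hat\mu_1}2\Big),\qquad m\le s\le T-m, \tag{4.1}$$
and let $\tilde\tau$ be its smallest maximizer. For a large constant $u_0=u_0(\varepsilon)$, set
$$\mathbf D=\{s\in\Gamma:\ \hat\delta^2|s-\tilde\tau|\le u_0,\ \widehat X(s)\ge\widehat X(\tilde\tau)-\log(3/\varepsilon)\},\qquad c_T=\frac{1-\alpha}{1-\varepsilon}\mathbf 1_{\mathbf D}. \tag{4.2}$$
The set $\mathbf D$ is essentially the Gaussian likelihood-ratio set of Siegmund (1988).

## 5 Bet-Proof Confidence Sets above the Threshold

**Condition 3.** $T\delta_T^{3+2/r}\to\infty$.

Put $\rho_T=T^{-r/(3r+2)}$, so that Condition 3 reads $\delta_T/\rho_T\to\infty$. For a pair of densities $g=(g_0,g_1)$ and an interval of dates $B$, define a distribution on $B$ by
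$$p^g_B(s)\propto\prod_{t\in B,\ t>\min B}g_{\mathbf 1\{t>s\}}(y_t).$$
If all the products vanish, take it to be uniform.

**Algorithm 1.**

1. Compute $\hat\delta$ and $\tilde\tau$ from (4.1).
2. Compute the density estimates $\hat g=(\hat g_0,\hat g_1)$ of Lemma A.6 from the first and last $m$ observations.
3. Put $\hat n=\lceil|\hat\delta|^{-3/2}\rho_T^{-1/2}\rceil$, with $\hat n=T$ if $\hat\delta=0$. Put $\widehat B=\{m\le s\le T-m:|s-\tilde\tau|\le\hat n\}$ and $\hat p=p^{\hat g}_{\widehat B}$.
4. Report the intersection of $\Gamma$ with either the HQPD set of $\hat p$ or the equal-tailed interval $\{s:\hat p((-\infty,s])>\alpha/2,\ \hat p([s,\infty))>\alpha/2\}$.

**Theorem 5.1.** *Under Assumptions 2.1–2.2 and Condition 3, both sets of Algorithm 1 satisfy*
$$\sup_{\mathcal F}\overline G_f(\mathbf C_T)=O\big((\rho_T/\delta_T)^{1/2}\big),\qquad \sup_{\mathcal F}L_f(\mathbf C_T)=O(1),\qquad\liminf_T\inf_{f,\tau}\mathbb P_{f,\tau}(\tau\in\mathbf C_T)\ge1-\alpha .$$
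*The equal-tailed interval is localized.*

The proof of Theorem 4.1 applies along any subsequence of sample sizes. Together with Theorem 5.1, it gives the exact threshold.

**Corollary 5.1.** *Under Assumptions 2.1–2.2, the following are equivalent:*

*(a) $T\delta_T^{3+2/r}\to\infty$;*

*(b) there are sets with $\sup_{\mathcal F}\overline G_f\to0$ and $\sup_{\mathcal F}L_f=O(1)$;*

*(c) there are localized sets with $\sup_{\mathcal F}\underline G_f\to0$.*

## 6 Conclusions

GL sets are bet-proof under Gaussian errors because the least-squares criterion is then a likelihood. When the error density is only known to lie in $\mathcal F$, the property can be recovered at the usual length exactly when $T\delta_T^{3+2/r}\to\infty$. Strictly below this threshold, protection against the inspector costs as much, to first order, as raising the confidence level and thinning the set.

Our results are asymptotic, and the upper bounds are limited to one mean shift with i.i.d. errors. Algorithm 1 serves to locate the threshold, and its density estimator is not designed for computation. We do not determine the sharp price when $T\delta_T^{3+2/r}$ has a finite positive limit.

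## A Mathematical Appendix

### A.1 Additional Notation

The constant $C$ may change from line to line and does not depend on $T$, $\tau$ or $f\in\mathcal F$. We write $[N]=\{1,\dots,N\}$ and $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The Hellinger distance is given by $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Recall that $\|\cdot\|\le h$ and that $h^2$ is subadditive over products.

The local coordinate of a date $s$ is $u=\delta^2(s-\tau)$. For centered variables $\epsilon_t$, put
$$W_T(u)=-\delta\Big(\sum_{t\le s}\epsilon_t-\sum_{t\le\tau}\epsilon_t\Big),$$
interpolated linearly and constant beyond the sample. Unless stated otherwise, $\epsilon_t=e_t-\mathbb Ee_t$.

Let $\mathbb X$ be the separable Banach space of continuous functions $x$ on $\mathbb R$ with $x(0)=0$ and $x(u)=o(|u|)$ at infinity, normed by $|x|_*=\sup_u|x(u)|/(1+|u|)$. A two-sided standard Wiener process $W$ has full support in $\mathbb X$.

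### A.2 Preliminary Lemmas

The four lemmas of this section are standard. Assumption 2.1 holds throughout, and $\tau=\tau_T\in\Gamma$ is arbitrary.

**Lemma A.1.** *For each $T$, let the $\epsilon_t$ be independent centered vectors in $\mathbb R^d$. Suppose their squared norms are uniformly integrable and their covariance matrices converge to $\Sigma$ uniformly in $t$. Then $W_T\Rightarrow\Sigma^{1/2}W$ in $\mathbb X^d$, where $W$ has independent standard components.*

*Proof.* The invariance principle under Lindeberg's condition gives convergence on compact sets. The Hájek–Rényi inequality gives $\mathbb P(\sup_{|u|\ge A}|W_T(u)|/|u|>x)\le C/(Ax^2)$. ∎

**Lemma A.2** [cf. Bai (1997)]. *Let $F$ be fixed with unit variance. Uniformly over $s\in\Gamma$ with $u$ bounded,*
$$Q_T(s)-Q_T(\tau)=2W_T(u)-|u|+o_{\mathbb P}(1).$$
*There are $c_1,C_1>0$, depending only on $\lambda_*$, such that with probability tending to one, $Q_T(s)-Q_T(\tau)\le C_1|W_T(u)|-c_1|u|$ for all $s\in\Gamma$.*

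*Proof.* Put $w_s=(T/(s(T-s)))^{1/2}$. Then $Q_T=U^2$, where $U(s)=w_s\sum_{t>s}(y_t-\bar y)$. Write $U=D+Z$ with $D=\mathbb EU$. We have $D(s)=\delta w_ss(T-\tau)/T$ for $s\le\tau$ and $D(s)=\delta w_s\tau(T-s)/T$ for $s\ge\tau$.

On $\Gamma$, therefore, $D\asymp\delta\sqrt T$ and $D(\tau)-D(s)\asymp\delta|s-\tau|/\sqrt T$. Also $D(\tau)=\delta/w_\tau$, and $D(\tau)-D(s)\sim\delta w_\tau|s-\tau|/2$ for bounded $u$. Uniformly on $\Gamma$, $Z=O_{\mathbb P}(1)$ and
$$Z(s)-Z(\tau)=w_\tau W_T(u)/\delta+O_{\mathbb P}(|s-\tau|/T).$$
Multiply $U(s)-U(\tau)$ by $U(s)+U(\tau)$ and use $\delta\sqrt T\to\infty$. ∎

**Lemma A.3.** *Let $f\in\mathcal F$ and $\mathcal G=\{|\hat\mu_i-\mathbb E\hat\mu_i|\le\delta/4,\ i=0,1\}$. Then $\mathbb P_{f,\tau}(\mathcal G^c)\le C(T\delta^2)^{-r/2}$, and $\mathbb P_{f,\tau}(\delta^2|\tilde\tau-\tau|>u)\le Cu^{-r/2}$ for all $u>0$.*

*Proof.* Let $Z_j$ be the partial sums of i.i.d. centered errors. The inequalities of Doob and Marcinkiewicz–Zygmund, applied on dyadic blocks, give
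$$\mathbb P\Big(\sup_{j\ge n}|Z_j|/j\ge x\Big)\le C(nx^2)^{-r/2}.$$
This proves the first claim. On $\mathcal G$, the inequality $\widehat X(s)\ge\widehat X(\tau)$ forces the sum of the centered errors between $s$ and $\tau$ to be at least $\delta|s-\tau|/4$ in absolute value. The second claim follows, since only $u\le T\delta^2$ needs to be considered. ∎

**Lemma A.4.** *Let $\gamma>0$ and $X(u)=\gamma W(u)-\gamma^2|u|/2$, and put $p=e^X/\int e^X$. If $\Phi\ge0$ is measurable and $\Phi(p,u)=\Phi(p(u+\cdot),0)$, then $\mathbb E\int\Phi(p,u)p(u)\,du=\mathbb E\Phi(p,0)$.*

*Proof.* By Girsanov's theorem, under $e^{X(u)}d\mathbb P$ the process $X(u+\cdot)-X(u)$ has the original law of $X$. Hence
$$\mathbb E[\Phi(p,u)p(u)]=\mathbb E[e^{X(u)}\Phi(p,u)p(0)]=\mathbb E[\Phi(p,0)p(-u)].$$
Integrate over $u$. ∎

### A.3 Proof of Theorem 3.1

We may take $\mathbb Ee_t=0$. It suffices to argue along an arbitrary sequence $\tau_T$, provided that the bet and the constants do not depend on the sequence. We treat $\tau_T\le T/2$. For the other dates, reflect the function $x_0$ below.

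*Step 1: the GL set may miss a whole neighborhood of $\tau$.* Let $x_0$ be continuous, zero outside $[2,5]$ and equal to $H$ on $[3,4]$. Put
$$\mathcal E=\{x\in\mathbb X:|x-x_0|_*<\min(1,c_1/(2C_1))\},\qquad v(s)=e^{\kappa(Q_T(s)-Q_T(\tau))}\pi(s/T).$$
On $\{W_T\in\mathcal E\}$, outside an event of vanishing probability, Lemma A.2 gives
$$Q_T(s)-Q_T(\tau)\le c_1(1-|u|)/2\ \text{ for }u\notin[2,5],\qquad Q_T(s)-Q_T(\tau)\ge2H-15\ \text{ for }u\in[3,4].$$
Let $v_0=e^{\kappa c_1/2}\max\pi$. Every date with $|u|\le1$ has $v(s)\le v_0$. The dates with $v(s)\le v_0$ have total weight at most $C\delta^{-2}$, where $C$ does not depend on $H$. The total weight of all dates is at least $C^{-1}e^{2\kappa H}\delta^{-2}$.

Fix $H$ so large that $\{v>v_0\}$ then has Quasi-posterior mass above $1-\alpha$. On this event $\mathbf C_T^{\rm GL}\subset\{v>v_0\}$, so the set contains no date with $|u|\le1$. Put $p_0=\mathbb P(W\in\mathcal E)>0$.

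*Step 2: a second measurement.* Suppose $\mathbb E\psi'(e)=\mathbb E[e\psi(e)]$ for all $\psi(x)=\sin(wx)$ and $\psi(x)=\cos(wx)$. Then the characteristic function of $F$ solves $\varphi'(w)=-w\varphi(w)$, so $F$ is normal. Hence for one such $\psi$, after a possible change of sign, the function
$$\chi(x)=\psi(x)-\mathbb E\psi(e)-x\,\mathbb E[e\psi(e)]$$
satisfies $\mathbb E\chi(e)=\mathbb E[e\chi(e)]=0$ and $\theta=\mathbb E\chi'(e)>0$.

The inspector draws independent standard normal variables $n_t$ and sets $z_t=\chi(y_t)+n_t$. Put $\varsigma^2=1+\mathbb E\chi(e)^2$ and $\theta_T=\mathbb E\chi(e+\delta)/\delta$, so that $\theta_T\to\theta$. Define
$$X_T^*(s)=-\theta\varsigma^{-2}\delta\sum_{t\le s}(z_t-\theta_T\delta/2).$$
Let $W^*_T$ be built from $(z_t-\mathbb Ez_t)/\varsigma$. Then
$$X_T^*(s)-X_T^*(\tau)=(\theta/\varsigma)W_T^*(u)-\theta\theta_T|u|/(2\varsigma^2).$$
Since $\chi$ is Lipschitz, Lemma A.1 gives $(W_T,W_T^*)\Rightarrow(W,W^*)$, with $W$ and $W^*$ independent.

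Let $p_T^*$ be the density on $[0,T]$ proportional to the exponential of the interpolated $X_T^*$. Let $I_T$ be the interval of length $\delta^{-2}$ centered at its median. In local coordinates, by continuous mapping, $p_T^*$ converges in law in $L^1$, jointly with $W_T$. The limit is the density $p$ of Lemma A.4, built from $W^*$ with $\gamma=\theta/\varsigma$. Let $\mu^*$ be the median of $p$, and put $I=[\mu^*-\frac12,\mu^*+\frac12]$.

*Step 3: the bet.* Choose $\eta\in(0,1)$ such that $(1-\eta)p_0>\eta\alpha/(1-\alpha)$ and $\mathbb P(p(I)=1-\eta)=0$. The inspector objects when $p_T^*(I_T)>1-\eta$ and $\mathbf C_T^{\rm GL}\cap I_T=\emptyset$.

By full support, $p_1=\mathbb P(p(I)>1-\eta)>0$. By Lemma A.4,
$$\mathbb P\big(p(I)\ge1-\eta,\ |\mu^*|\ge\tfrac12\big)=\mathbb E\big[p(I^c);\ p(I)\ge1-\eta\big]\le\eta p_1 .$$
A losing objection requires $\tau\notin I_T$. By the portmanteau theorem, its probability has limit superior at most $\eta p_1$.

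By Step 1, up to vanishing probability, she objects and wins whenever $W_T\in\mathcal E$, $p^*_T(I_T)>1-\eta$ and $\tau$ is interior to $I_T$. By independence of $W$ and $W^*$, the probability of this event has limit inferior at least $p_0(1-\eta)p_1$. Her gain thus has limit inferior at least
$$p_1\big[(1-\eta)p_0-\eta\alpha/(1-\alpha)\big]>0.$$
This proves (i).

For (ii), we have exactly $\Pi_F(s)\propto\exp(W_T(u)-|u|/2)$. By Lemma A.2, the weights $v(s)/\pi(\tau/T)$ agree with these up to a factor $1+o_{\mathbb P}(1)$ for bounded $u$. By Lemmas A.1–A.2, both distributions are tight in $u$. Thus $\|p_T-\Pi_F\|\to0$ in probability along every sequence $\tau_T$, and (2.2) applies. ∎

### A.4 Proofs of Results in Section 4

#### A.4.1 The least favorable densities

Assume Condition 1 and put $a=\limsup_T T\delta^{3+2/r}$. Fix $\sigma\in(0,1)$, $K>0$ and $\eta\in(0,1/2]$. Define $\nu>0$ by $\max(K,1)(3\nu)^r=M-m_r$, and let $N=\lfloor\nu\delta^{-1-2/r}\rfloor$. Then
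$$\limsup_T\,T\delta^2/N=a/\nu. \tag{A.1}$$
Define a density $\beta$ on $[0,1+\eta]$ by
$$\beta(x)=\begin{cases}\sin^2(\pi x/(2\eta)),&0\le x\le\eta,\\ 1,&\eta\le x\le1,\\ \cos^2(\pi(x-1)/(2\eta)),&1\le x\le1+\eta.\end{cases}$$
Its integer translates sum to one. For nonempty $S\subset[N]$ put
$$q_S(x)=\frac1{|S|\delta}\sum_{i\in S}\beta(x/\delta-N-i),\qquad f_S=(1-K\delta^2)\phi_\sigma+K\delta^2q_S,$$
where $\phi_\sigma$ is the $\mathscr N(0,\sigma^2)$ density.

The support of $q_S$ lies in $[(N+1)\delta,3N\delta]$. So the $r$-th moment of $f_S$ is at most $m_r+K(3\nu)^r\le M$. Its variance is at most $\sigma^2+O(\delta^{2-4/r})$, which is below $1$ for large $T$. Each run of consecutive integers in $S$ has two edges, and each edge contributes $\pi^2/(2\eta|S|\delta^2)$ to $I(q_S)$. By convexity of Fisher information,
$$I(f_S)\le\sigma^{-2}+\frac{\pi^2K\,\mathrm{runs}(S)}{\eta|S|}. \tag{A.2}$$

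We generate the data as follows. Each $t$ belongs to the outlier set $O$ independently, with probability $K\delta^2$. The other observations, called inliers, have Gaussian errors. For $t\in O$,
$$y_t=\delta(N+j_t+\xi_t),\qquad j_t=i_t+\mathbf 1\{t>\tau\},$$
where $i_t$ is uniform on $S$ and $\xi_t$ has density $\beta$, all independently. Call an outlier *central* if $\xi_t\in(\eta,1)$. This has probability $1-\eta$. We shall use that
$$q_S(\delta(N+j+\xi))=0\quad\text{if }j\notin S\text{ and }\xi\in(\eta,1). \tag{A.3}$$
Let $\widehat O=\{t:y_t\ge N\delta\}$. Uniformly in $S$ and $\tau$,
$$\mathbb P(\widehat O\ne O)\le T\exp(-(N-1)^2\delta^2/2)\to0 . \tag{A.4}$$

#### A.4.2 An inequality between length and gain

Let $X(u)=W(u)/\sigma-|u|/(2\sigma^2)$. Let $\dots<u_{-1}<0<u_1<\dots$ be the points of an independent Poisson process of rate $K$. Put
$$Y_k=\frac{\int_{u_{-k}}^{u_k}e^{X(u)}du}{\max_{[u_{-1},u_1]}e^{X}} .$$

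**Lemma A.5.** *Suppose $\sigma^{-2}+2\pi^2K\eta\le J$. For all sets $c_T$, all $k\ge2$ and all $z>0$,*
$$\liminf_T\Big[\sup_{\mathcal F}L_f(c_T)+\frac{2z}{\eta^4}\sup_{\mathcal F}\overline G_f(c_T)\Big]\ge(1-\alpha)\Big(1-2\eta-\frac{12kKa}{\nu}\Big)\mathbb E\min(Y_k,z).$$

*Proof.* Draw $S$ uniformly among the subsets of $[N]$ with exactly $n_0=\lceil\eta^2N\rceil$ missing elements. Then $\mathrm{runs}(S)\le n_0+1$. For large $T$ we have $|S|\ge N/2$, and (A.2) gives $f_S\in\mathcal F$. Draw $\tau$ uniformly on $\Gamma$, independently of $S$. Probabilities below refer to this mixture. Let $\omega=(y,O,(j_t,\xi_t)_{t\in O})$.

*Step 1: the posterior given $\omega$.* Put
$$\Lambda(s)=\prod_{t\notin O}\phi_\sigma(y_t-\delta\mathbf 1\{t>s\}),\qquad U_s=\{j_t-\mathbf 1\{t>s\}:t\in O\}.$$
Since $|S|$ is fixed, the posterior of $\tau$ given $\omega$ is $\overline\Pi(s)\propto\Lambda(s)P_0(U_s)$. Here $P_0(U)$ is the prior probability that $S\supset U$. It depends only on $|U|$ and on whether $U\subset[N]$.

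Call $t\in O$ *isolated* if $2\le j_t\le N$ and $|j_t-j_{t'}|\ge2$ for every other $t'\in O$. Moving $s$ across an isolated outlier leaves $P_0(U_s)$ unchanged.

Partition $\Gamma$ into *gaps*, where $s<s'$ lie in the same gap if $(s,s']$ contains no outlier. On each gap $\Delta$, $\overline\Pi$ is proportional to $\Lambda$. Put
$$\bar c(\Delta)=\frac{\sum_{s\in\Delta}c_T(s,y)\Lambda(s)}{\sum_{s\in\Delta}\Lambda(s)},\qquad Y(\Delta)=\frac{\delta^2}{\max_{s\in\Delta}\overline\Pi(s)} .$$
Let $\Delta_\tau$ be the gap containing $\tau$, and number the outliers as $\dots<t_{-1}\le\tau<t_1<\dots$. Let $\mathcal A$ be the event that $t_{-1}$ and $t_1$ exist and are both isolated and central.

*Step 2: the gain.* Given $(\omega,\tau)$, the set $S$ is uniform among the sets of the prescribed size that contain $U_\tau$. On $\mathcal A$, the cells $j_{t_{-1}}-1$ and $j_{t_1}$ are distinct elements of $[N]\setminus U_\tau$. Both are therefore missing from $S$ with conditional probability at least $n_0(n_0-1)/N^2\ge\eta^4/2$.

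When both are missing, (A.3) shows that every $s<t_{-1}$ and every $s\ge t_1$ has zero posterior probability given $(y,O,S)$. That posterior is then proportional to $\Lambda$ on $\Delta_\tau$, and it gives the confidence set mass $\bar c(\Delta_\tau)$.

Let the inspector object whenever the mass of the set, given $(y,O,S)$, is below $1-\alpha$. By (A.4), she can use $\widehat O$ in place of $O$ at a cost $o(1)$. Averaging over $S$,
$$\sup_{\mathcal F}\overline G_f(c_T)\ge\frac{\eta^4}2\,\mathbb E\big[(1-\alpha-\bar c(\Delta_\tau))_+;\ \mathcal A\big]-o(1). \tag{A.5}$$

*Step 3: the length.* For a gap of positive posterior mass,
$$\overline\Pi(\Delta)\,\bar c(\Delta)\,Y(\Delta)\le\delta^2\sum_{s\in\Delta}c_T(s,y).$$
Summing over gaps and taking expectations gives $\sup_{\mathcal F}L_f(c_T)\ge\mathbb E[\bar c(\Delta_\tau)Y(\Delta_\tau)]$. For all $\bar c\ge0$,
$$\bar c\,Y+z(1-\alpha-\bar c)_+\ge(1-\alpha)\min(Y,z).$$
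Together with (A.5), this bounds the bracket in the lemma from below by
$$(1-\alpha)\,\mathbb E\big[\min(Y(\Delta_\tau),z);\ \mathcal A\big]-o(1). \tag{A.6}$$

*Step 4: the limit.* With probability tending to one, $t_{-k}$ and $t_k$ exist and lie in $\Gamma$. Let $\mathcal A_k\subset\mathcal A$ require in addition that all of $t_{\pm1},\dots,t_{\pm k}$ be isolated. On $\mathcal A_k$, Step 1 shows that $\overline\Pi$ is proportional to $\Lambda$ on $[t_{-k},t_k)$. Hence
$$Y(\Delta_\tau)\ge Y_{T,k}=\frac{\delta^2\sum_{t_{-k}\le s<t_k}\Lambda(s)}{\max_{\Delta_\tau}\Lambda}.$$
The variable $Y_{T,k}$ depends only on $\tau$, $O$ and the inliers. Given these, any one outlier fails to be isolated with probability at most $3|O|/|S|\le6|O|/N$. Moreover $|O|/(KT\delta^2)\to1$ in probability. By (A.1), the conditional probability of $\mathcal A_k$ is thus at least $1-2\eta-12kKa/\nu-o_{\mathbb P}(1)$.

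In local coordinates, the outlier times converge to the Poisson process. On $[t_{-k},t_k)$, the process $\log(\Lambda(s)/\Lambda(\tau))$ is a Gaussian log-likelihood ratio with at most $2k$ increments deleted, each of order $O_{\mathbb P}(\delta)$. So $Y_{T,k}\Rightarrow Y_k$ by Lemma A.1. Inserting these facts in (A.6) proves the lemma. ∎

#### A.4.3 Proof of Theorem 4.1(i)

Fix $\sigma$ with $1<\sigma^{-2}<J$, and take $\eta=1/8$. The constant $\nu$ is the same for all $K\le1$. Given $k$, choose $K\le1$ so small that Lemma A.5 applies and $12kKa/\nu\le1/4$. The gain tends to zero, so letting $z\to\infty$ gives
$$\liminf_T\sup_{\mathcal F}L_f(c_T)\ge\tfrac12(1-\alpha)\,\mathbb EY_k .$$
Given the Poisson points, $e^{X(u)-X(u_1)}$ has mean one for $u\ge u_1$ and is independent of $X$ on $(-\infty,u_1]$. Therefore
$$\mathbb EY_k\ge\frac{k-1}K\,\mathbb E\frac{e^{X(u_1)}}{\max_{[u_{-1},u_1]}e^X}\ge\frac{k-1}{K}\,\mathbb P(u_1\le1)\,c_\sigma\ge\frac{(k-1)c_\sigma}2,$$
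where $c_\sigma=\mathbb E\exp(\min_{[0,1]}X-\sup_{\mathbb R}X)>0$ does not depend on $K$ or $k$. Let $k\to\infty$. ∎

#### A.4.4 Proof of Theorem 4.1(ii)

Fix $\sigma$ as above, take $\eta=1/2$, and let $K\le1$ be small. By (A.2), $f_S\in\mathcal F$ for every nonempty $S$ once $2\pi^2K\le J-\sigma^{-2}$ and $T$ is large. Write $\mathbb P_{S,\tau}$ for the law of the construction in Section A.4.1.

Call a date $s$ *infeasible* if $q_S(y_t-\delta\mathbf 1\{t>s\})=0$ for some $t\in\widehat O$. The inspector objects if every date in $\mathbf C_T$ is infeasible. On $\{\widehat O=O\}$ the true date is almost surely feasible. By (A.4), she loses with probability $o(1)$ uniformly in $\tau$. It remains to find a single $S$ for which she wins with probability bounded below at every $\tau$.

*Step 1: a neighboring date.* Put $d=\lceil1/(K\delta^2)\rceil$. Suppose that $\tau'=\tau+2d\in\Gamma$. Otherwise $\tau-2d\in\Gamma$, and the argument is symmetric, with the roles of $S$ and $S+1$ exchanged.

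Let $E$ be the event that $(\tau,\tau']$ contains exactly one outlier $t^*$ and that $t^*\le\tau+d$. Its probability is $dK\delta^2(1-K\delta^2)^{2d-1}\to e^{-2}$. Let $R=\{y:\mathbf C_T(y)\subset[\tau+d,\infty)\}$. By localization, for $K$ small and $T$ large,
$$\mathbb P_{S,\tau'}(y\in R\mid E)\ge0.99\quad\text{for all }S\text{ and }\tau.$$

On $E$, let $\omega^-$ consist of $O$, the inliers, all the $\xi_t$, and the $j_t$ with $t\ne t^*$. The data are a function $y(\omega^-,j_{t^*})$. Define
$$A(\omega^-)=\{j\in[N]:y(\omega^-,j)\in R\}.$$
This map does not depend on $S$. Under $\mathbb P_{S,\tau'}(\cdot\mid E)$, the cell $j_{t^*}$ is uniform on $S$ and independent of $\omega^-$. By Markov's inequality, $|A(\omega^-)|\ge|S|/2$ with conditional probability at least $0.98$.

*Step 2: the choice of $S$.* Let $S$ contain each element of $[N]$ independently with probability $1/2$. Put
$$n(A,S)=\#\{j\in A:\ j-1\in S,\ j\notin S\}.$$
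Call $(A,S)$ *bad* if $|A|\ge N/6$ and $n(A,S)<N/48$. For fixed $A$, the count has mean at least $(|A|-1)/4$, and it changes by at most one when one element is added to or removed from $S$. By the bounded-differences inequality, $(A,S)$ is bad with probability at most $e^{-c_0N}$ for large $N$, where $c_0>0$ is absolute.

Suppose $|S|\ge N/3$. The conditional law of $\omega^-$ then has density at most $3^{|O|}$ with respect to the law in which the $i_t$ are uniform on $[N]$. The latter law does not involve $S$. Hence
$$\mathbb E_S\Big[\mathbf 1\{|S|\ge N/3\}\,\mathbb P_{S,\tau'}\big((A(\omega^-),S)\text{ bad},\ |O|\le2KT\delta^2\mid E\big)\Big]\le3^{2KT\delta^2}e^{-c_0N}.$$
By (A.1), the right side is at most $e^{-c_0N/2}$ for $K$ small and $T$ large. Since $T\le N^3$ eventually, its sum over $\tau$ tends to zero. Also $|S|\ge N/3$ with probability tending to one. So some $S$ with $|S|\ge N/3$ makes the inner probability at most $0.01$ for every $\tau$. Fix this $S$ and set $f_T=f_S$.

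We have $\mathbb P(|O|>2KT\delta^2\mid E)\to0$, and $t^*$ is central with probability $1/2$. Thus, with $\mathbb P_{S,\tau'}(\cdot\mid E)$-probability at least $0.4$, the outlier $t^*$ is central and $n(A(\omega^-),S)\ge N/48$.

*Step 3: change of measure.* Let $\mathbb Q$ be the law $\mathbb P_{S,\tau}$ modified so that the inliers in $(\tau,\tau']$ have mean $0$ instead of $\delta$. Under $\mathbb Q(\cdot\mid E)$, the variable $\omega^-$ has the same law as in Step 2, while $j_{t^*}$ is independent of it and uniform on $S+1$. The event
$$\mathcal W=E\cap\{y\in R,\ t^*\text{ central},\ j_{t^*}\notin S\}$$
therefore has $\mathbb Q(\mathcal W)\ge0.13\times0.4/48>10^{-3}$. By Cauchy–Schwarz,
$$\mathbb Q(\mathcal W)^2\le e^{2d\delta^2/\sigma^2}\,\mathbb P_{S,\tau}(\mathcal W).$$
Since $d\delta^2\to1/K$, the probability $\mathbb P_{S,\tau}(\mathcal W)$ is bounded below uniformly in $\tau$. On $\mathcal W$, (A.3) gives $q_S(y_{t^*})=0$, and every $s\in\mathbf C_T$ satisfies $s\ge t^*>\tau$. So the inspector objects and wins. ∎

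#### A.4.5 Proof of Theorem 4.2

(i) Now $a=0$, so we may let $k\to\infty$ in Lemma A.5. Put
$$V=\exp\Big(\min_{[u_{-1},u_1]}X-\max_{[u_{-1},u_1]}X\Big),\quad A_+=\int_{u_1}^\infty e^{X(u)-X(u_1)}du,\quad A_-=\int_{-\infty}^{u_{-1}}e^{X(u)-X(u_{-1})}du.$$
These three variables are independent, $V\le1$, and $Y_\infty\ge V\max(A_+,A_-)$.

Dufresne (1990) showed that $\int_0^\infty e^{W(u)-u/2}du$ is distributed as $2$ divided by a standard exponential variable. By scaling, $\mathbb P(A_\pm\le x)=e^{-2\sigma^2/x}$. Hence, for $z\ge1$,
$$\mathbb E\min(Y_\infty,z)\ge\mathbb EV\int_0^z\big(1-e^{-4\sigma^2/x}\big)dx\ge(4\sigma^2\log z-8)\,\mathbb EV.$$
Taking $z=1/\varepsilon$ in Lemma A.5 gives
$$\liminf_T\sup_{\mathcal F}L_f(c_T)\ge(1-\alpha)(1-2\eta)\big(4\sigma^2\log(1/\varepsilon)-8\big)\mathbb EV-2\eta^{-4}.$$
Choose $\sigma$ close to $1$. Next choose $K$ so large that $\mathbb EV$ is close to $1$. Then choose $\eta$ small, with $\sigma^{-2}+2\pi^2K\eta\le J$. None of these choices involves $\varepsilon$, and (i) follows.

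(ii) Take any sequence $(f_T,\tau_T)$. Pass to a subsequence along which the error variance converges, say to $\sigma^2\in[1/J,1]$. We have $\hat\mu_i-\mathbb E\hat\mu_i=o_{\mathbb P}(\delta)$. Therefore, uniformly in $s$,
$$\widehat X(s)-\widehat X(\tau)=(1+o_{\mathbb P}(1))W_T(u)-(1+o_{\mathbb P}(1))|u|/2,$$
and $W_T\Rightarrow\sigma W$ in $\mathbb X$.

Put $x=\log(3/\varepsilon)$. The supremum of $\sigma W(u)-|u|/2$ reaches $x$ with probability at most $2e^{-x/\sigma^2}\le2\varepsilon/3$. By Lemma A.3, we can choose $u_0$ so that $\limsup_T\mathbb P(\hat\delta^2|\tilde\tau-\tau|>u_0)\le\varepsilon/3$ for every sequence. Hence
$$\limsup_T\sup_{f,\tau}\mathbb P_{f,\tau}(\tau\notin\mathbf D)\le\varepsilon.$$
This gives the coverage claim. It also bounds the gain, since (2.2) and (4.2) imply $\overline G_f(c_T)\le\overline{\mathbb E}_f\Pi_f(\mathbf D^c)=\overline{\mathbb P}_f(\tau\notin\mathbf D)$.

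Finally,
$$\delta^2|\mathbf D|\le\delta^2\#\{s:\widehat X(s)-\widehat X(\tau)\ge-x\}\Rightarrow\mathrm{Leb}\{u:\sigma W(u)-|u|/2\ge-x\}.$$
On each half-line, the mean time to reach $-x$ is $2x$, and the mean time spent above $-x$ afterwards is $2\sigma^2$. So the limit has mean at most $4x+4$. On $\mathcal G$ we have $\delta^2|\mathbf D|\le8u_0+1$. The event $\mathcal G^c$ contributes at most $C(T\delta^2)^{1-r/2}\to0$ to the expectation. Thus $\limsup_T\delta^2\mathbb E|\mathbf D|\le4x+4$. ∎

### A.5 Proofs of Results in Section 5

**Lemma A.6.** *Let $\mathcal F'$ be the class $\mathcal F$ with $M$ replaced by $2^r(M+1)$. There is a density estimator $\hat g$, based on $m$ i.i.d. observations, with $\sup_{g\in\mathcal F'}\mathbb Eh^2(\hat g,g)\le C\rho_T^2$.*

*Proof.* We use two published results. First, suppose a class is covered by $e^{m\epsilon^2}$ Hellinger balls of radius $\epsilon$, with $m\epsilon^2\ge1$. Then some estimator has squared Hellinger risk at most $C\epsilon^2$ over the class [Le Cam (1973), Birgé (1983)]. Second, a ball of radius $A$ in the Sobolev space $H^1[0,1]$ has $\epsilon$-entropy in $L^2$ at most $CA/\epsilon$ [Birman and Solomjak (1967)].

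Restricting $\sqrt g$ to $[-A,A]$, with $A=\epsilon^{-2/r}$, changes it by at most $C\epsilon$ in $L^2$. After an isometric rescaling to $[0,1]$, the restrictions lie in an $H^1$ ball of radius $CA$. The Hellinger entropy of $\mathcal F'$ is therefore at most $C\epsilon^{-1-2/r}$. Take $\epsilon$ to be a large multiple of $\rho_T$. ∎

*Proof of Theorem 5.1.* Put $g=(f,f(\cdot-\delta))$. Both components lie in $\mathcal F'$ for large $T$. Put $R_T=(\delta/\rho_T)^{1/2}$, so that $R_T\to\infty$ and $R_T^2\le T\delta^2$ eventually. On $\mathcal G$ we have $\hat n\asymp R_T\delta^{-2}$. Steps 1 and 2 are under $\overline{\mathbb P}_f$.

*Step 1: approximation of the posterior.* Partition $\Gamma$ into intervals with between $n$ and $2n$ dates, where $n=\lceil R_T^2\delta^{-2}\rceil=o(T)$. Let $B$ be the interval containing $\tau$. By Lemma A.3 and the uniformity of $\tau$ within $B$,
$$\overline{\mathbb P}_f\big(\mathcal G^c\cup\{\tau\notin\widehat B\}\cup\{\widehat B\not\subset B\}\big)\le C/R_T .$$
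In particular, $\overline{\mathbb E}_f\Pi_f(\widehat B^c)=\overline{\mathbb P}_f(\tau\notin\widehat B)\le C/R_T$. Since $p_B^g=\Pi_f(\cdot\mid B)$, we have $\|\Pi_f-p_B^g\|=\Pi_f(B^c)$. This is at most $\Pi_f(\widehat B^c)$ when $\widehat B\subset B$.

Now condition on $B$ and on the first and last $m$ observations. The laws of $(\tau,(y_t)_{t\in B})$ under $g$ and under $\hat g$ differ in total variation by at most $\sqrt{2n}\max_ih(g_i,\hat g_i)$. The mean distance between the two posteriors is at most twice this number. By Lemma A.6,
$$\overline{\mathbb E}_f\|p_B^g-p_B^{\hat g}\|\le C\sqrt n\,\rho_T\le C/R_T .$$
The event that all the products defining $p_B^{\hat g}$ vanish is null under $\hat g$, so it also has probability at most $C/R_T$. Off that event, and when $\widehat B\subset B$,
$$\|\hat p-p_B^{\hat g}\|\le p_B^{\hat g}(\widehat B^c)\le\Pi_f(\widehat B^c)+\|p_B^{\hat g}-\Pi_f\|.$$
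Combining these bounds,
$$\overline{\mathbb E}_f\|\hat p-\Pi_f\|\le C/R_T. \tag{A.7}$$

*Step 2: gain and length.* Before intersection with $\Gamma$, both sets have $\hat p$-mass at least $1-\alpha$. By (2.2) and (A.7),
$$\overline G_f(\mathbf C_T)\le C/R_T,\qquad\overline{\mathbb P}_f(\tau\in\mathbf C_T)\ge1-\alpha-C/R_T.$$
Let $\mathbf I$ be the equal-tailed interval and $D_u=\{s:\delta^2|s-\tilde\tau|\le u\}$. If $\hat p(D_u^c)\le\alpha/2$, then $\mathbf I\subset D_u$. Markov's inequality, (A.7) and Lemma A.3 give
$$\overline{\mathbb P}_f(\mathbf I\not\subset D_u)\le C\big(u^{-r/2}+R_T^{-1}\big). \tag{A.8}$$
On $\mathcal G$ we have $\mathbf I\subset D_{CR_T}$, and $\mathcal G^c$ contributes $o(1)$ to the normalized length. Integrating (A.8) over $1\le u\le CR_T$ shows that $\delta^2\overline{\mathbb E}_f|\mathbf I|\le C$.

We next bound the HQPD set, allowing for ties at its boundary. Let $x$ be its threshold. The dates with $\hat p\le x$ have total mass above $\alpha$. So if $\hat p(D_u^c)\le\alpha/2$, then $x|D_u|\ge\alpha/2$, and the HQPD set has at most $1/x\le2|D_u|/\alpha$ elements. It is also contained in $\widehat B$, so the same integration bounds its length.

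With $\Pi_f$ in place of $\hat p$, the term $R_T^{-1}$ is absent and Condition 3 is not needed. This proves the remark after Theorem 4.2.

*Step 3: every date.* Realize the first and last $m$ errors, and an independent two-sided i.i.d. sequence $(\epsilon_i)$, on one probability space. For each $\tau$, use $e_{\tau+i}=\epsilon_i$ for the remaining errors. Then $\widehat X(\tau+i)-\widehat X(\tau)$ is the restriction of a walk on $\mathbb Z$ that does not depend on $\tau$.

The proof of Lemma A.3 applies to the smallest maximizer $i^*$ of this walk. So $|i^*|+\hat n\le\lambda_*T/4$ with probability $1-o(1)$, uniformly in $f$. On this event, $\tilde\tau-\tau$ and $\hat p(\tau+\cdot)$ are the same for all $\tau\in\Gamma$. Hence the coverage bound and (A.8) hold at every $\tau$, up to a uniform $o(1)$ term. Together with Lemma A.3, (A.8) then shows that $\mathbf I$ is localized. ∎
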